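# Leave-one-out partition-weighted Monte Carlo estimation with many cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition-weighted estimator of a ratio of normalizing constants evaluates the ratio $h$ of two unnormalized densities at $n$ draws from one distribution, and uses $m$ draws from the other only through cell counts. It is known to attain the variance of the optimal weights when the partition is fixed and $n=o(m)$. In this paper, a leave-one-out version is analysed for arbitrary $m$, $n\ge3$ and number of cells $k$. Suppose that the draws are independent and that $h$ varies by at most a fixed factor within each cell. Then the relative squared error, truncated at one, has mean at most $(1+\varepsilon)V+Ck/G^2$, where $V$ is the relative variance under optimal weights and $G=(V+1/m+1/n)^{-1}$. Minimax lower bounds are given for the case of known cell probabilities and $nV\le s\le1/4$. The risk $s/n$ is attained if $k\ll ns$, and no estimator based on the same data attains it if $k\gg ns$. For growing $k$, the original estimator needs $k^2=O(ns)$. If every cell expects at least $\lambda$ draws, with $1\le\lambda\le\sqrt n$ and $s\to0$, the threshold is $\lambda\sim\log(1/s)$.

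*Key words and phrases:* Bayesian computation, bridge sampling, leave-one-out, minimax risk, normalizing constant, oracle inequality.

## 1. Introduction

Bayes factors, marginal likelihoods and free energy differences are all computed from ratios of the form

$$r=\frac{c_1}{c_2},\qquad c_j=\int q_j(\theta)\,d\theta, \tag{1.1}$$

where $q_1$ and $q_2$ are unnormalized densities. Write $\pi_j=q_j/c_j$ and $h=q_1/q_2$. Throughout, $\{\theta_{1,j},\,j\le m\}$ and $\{\theta_{2,i},\,i\le n\}$ are independent i.i.d. samples from $\pi_1$ and $\pi_2$. When $h$ is evaluated at all $m+n$ draws, the standard method is the optimal bridge sampling of Bennett (1976) and Meng and Wong (1996). Micaletto (2026) recently obtained finite-sample bounds for it.

Chen and Shao (2002) proposed an estimator that needs $h$ only at the $n$ draws from $\pi_2$. They divided the sample space into cells $A_1,\ldots,A_k$, gave each cell a weight, and used the other sample only to estimate $p_l=\pi_1(A_l)$. This is attractive when $h$ is expensive and $\pi_1$ is a simple reference distribution. Let $b_l=E_2[h^2 1_{A_l}]$. Their Theorem 3.1 states that, for a fixed partition and $n=o(m)$, their estimator $\hat r_{\rm CS}$ satisfies

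$$\lim_{n\to\infty} nE(\hat r_{\rm CS}-r)^2=\frac1{\sum_{l} p_l^2/b_l}-r^2. \tag{1.2}$$

The right side is what the unknown optimal weights would give. It decreases as the partition is refined, but (1.2) does not say how far the refinement may go. Wang *et al.* (2018) developed a related partition-weighted kernel estimator of the marginal likelihood.

Fine partitions are better understood in two neighboring problems. For ordinary integration with respect to a known distribution, Portier and Segers (2019) allowed a growing number of control variates or strata. Leluc *et al.* (2023) obtained optimal rates in that problem with leave-one-out nearest neighbors. Their setting differs from ours, where the probabilities $\pi_2(A_l)$ are unknown.

When $h$ is exactly constant on each cell, our problem is essentially that of estimating a sum from a weighted sample. Beretta and Tětek (2022) showed that the relative squared error is then of order $k/n^2$ in the worst case, and Braams (2026) related the problem to the missing mass of Good (1953). In that case the right side of (1.2) is zero, so the question of attaining it with the correct constant does not arise.

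We modify $\hat r_{\rm CS}$ and replace (1.2) by a finite-sample inequality. If $h$ varies by at most a factor $K$ within each cell, the new estimator satisfies

$$E\min\{(\hat r/r-1)^2,1\}\le(1+\varepsilon)V+C\,\frac{k}{G^2},\qquad G=\Big(V+\frac1m+\frac1n\Big)^{-1}, \tag{1.3}$$

for all $m$, all $k$ and all $n\ge3$. Here $V$ is the first-order relative variance under the best fixed weights, and $C$ depends only on $K$ and $\varepsilon$. No relation between $m$ and $n$ and no lower bound on the cell probabilities is required. When the $p_l$ are known, we show that both terms of (1.3) are minimax optimal, the first with its constant. For fixed $nV$, the admissible number of cells rises from at most $O(\sqrt n)$ for $\hat r_{\rm CS}$ to $o(n)$.

The estimator is constructed in Section 2. Section 3 proves (1.3) and a sharper bound, and Section 4 gives the lower bounds and the resulting thresholds. Section 5 contains two examples, and Section 6 discusses limitations.

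## 2. The leave-one-out partition-weighted estimation

Let $A_1,\ldots,A_k$ be disjoint sets, fixed in advance, with $q_2>0$ on each $A_l$, $p_l>0$ and $b_l<\infty$. They need not cover the sample space, and draws outside them receive weight zero. Put

$$h_{i,l}=h(\theta_{2,i})1\{\theta_{2,i}\in A_l\},\qquad \hat p_l=\frac1m\sum_{j=1}^m1\{\theta_{1,j}\in A_l\},\qquad \kappa=\frac nm.$$

Then $Eh_{i,l}=rp_l$. We allow $m=\infty$, which means that $\hat p_l=p_l$ and $\kappa=0$. Define

$$\omega_l=\pi_2(A_l),\qquad\lambda_l=n\omega_l,\qquad \tau_l=\frac{b_l}{rp_l},\qquad v_l=\frac{\omega_lb_l}{(rp_l)^2}-1.$$

Thus $\lambda_l$ is the expected number of draws from $\pi_2$ in $A_l$, and $v_l$ is the squared coefficient of variation of $h$ there. Finally, let

$$g_l=\frac{nrp_l}{\tau_l+\kappa r}=\Big(\frac{1+v_l}{\lambda_l}+\frac1{mp_l}\Big)^{-1},\qquad G=\sum_{l=1}^kg_l,\qquad V=\frac1G-\frac1n-\frac1m. \tag{2.1}$$

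For fixed weights with $\sum_la_lp_l=1$, consider the estimator $\sum_la_l\bar h_l/\sum_la_l\hat p_l$, where $\bar h_l=n^{-1}\sum_ih_{i,l}$. The linear term of its relative error is $\sum_la_l(\bar h_l/r-\hat p_l)$.

**PROPOSITION 2.1.** *The smallest variance of this linear term is $V$. It is attained at $a_l\propto1/(\tau_l+\kappa r)$.*

PROOF. The variance equals $\sum_l(a_lp_l)^2/g_l-1/n-1/m$. By the Cauchy–Schwarz inequality the sum is at least $1/G$, with equality when $a_lp_l=g_l/G$. □

For $m=\infty$, $nr^2V$ is the right side of (1.2), and we recover the optimal weights of Chen and Shao (2002).

*Remark 2.1.* Since $\tau_l=E_1(h\mid A_l)$, Jensen's inequality gives

$$G\le G_{\rm BS}:=nr\,E_1\{1/(h+\kappa r)\}.$$

The asymptotic relative variance of optimal bridge sampling is $V_{\rm BS}=1/G_{\rm BS}-1/n-1/m$. Hence $V\ge V_{\rm BS}$. The difference is the price of not evaluating $h$ on the sample from $\pi_1$.

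With $\hat b_l=n^{-1}\sum_ih_{i,l}^2$, the original estimator is

$$\hat r_{\rm CS}=\frac{\sum_l\hat p_l\bar h_l/\hat b_l}{\sum_l\hat p_l^2/\hat b_l}.$$

It is unsuitable for fine partitions, even in the most favorable case.

**PROPOSITION 2.2.** *Let $m=\infty$, let $\omega_l=1/k$, and let $h$ be constant on each cell, so that $V=0$. If $k\to\infty$ and $k\log k=o(n)$, then $r/\hat r_{\rm CS}-1=(1+o_P(1))k/n$.*

PROOF. Let $N_l$ be the number of draws in $A_l$, and put $\lambda=n/k$. Chernoff's bound gives $\max_l|N_l/\lambda-1|\to0$ in probability. When all $N_l>0$, direct substitution yields

$$\frac r{\hat r_{\rm CS}}-1=\frac1n\sum_l\frac{(N_l-\lambda)^2}{N_l}.$$

Pearson's statistic $\sum_l(N_l-\lambda)^2/\lambda$ has mean $k-1$ and variance $2(k-1)(1-1/n)$, and the result follows. □

We make two changes. First, we estimate $\tau_l$ by a ratio of two sums over the same draws, in which the random cell count cancels. Second, we omit each draw when computing its own weight, as in jackknife instrumental variables estimation (Angrist *et al.* (1999)). Let

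$$T_{i,l}=\frac{\sum_{j\ne i}h_{j,l}^2}{\sum_{j\ne i}h_{j,l}},$$

with $T_{i,l}=\infty$ if the denominator vanishes. Define

$$\Psi(t)=\sum_{i=1}^n\sum_{l=1}^k\frac{h_{i,l}-t\hat p_l}{T_{i,l}+\kappa t},\qquad \hat r=\sup\{t>0:\Psi(t)\ge0\}. \tag{2.2}$$

Terms with $T_{i,l}=\infty$ are zero, and $\sup\emptyset=0$. The function $\Psi$ is nonincreasing and is a cellwise analogue of Bennett's equation. Since $T_{i,l}$ is the same for all draws outside $A_l$, one evaluation of $\Psi$ takes $O(n+k)$ operations. For $m=\infty$,

$$\hat r=\frac{\sum_{i,l}h_{i,l}/T_{i,l}}{\sum_{i,l}p_l/T_{i,l}}.$$

*Remark 2.2.* If $m=\infty$, the cells cover the support of $\pi_2$, and $h$ is constant on each of them, then the last numerator is $n$ minus the number of cells visited exactly once. Leaving one out therefore produces Good's (1953) correction for the unvisited cells.

## 3. Risk bounds for arbitrary sample sizes and partitions

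Because $\hat r$ can be infinite, we use the loss $L(x)=\min\{(x/r-1)^2,1\}$. Our assumption is that, for some $K<\infty$,

$$\sup_{A_l}h\le K\inf_{A_l}h,\qquad l=1,\ldots,k. \tag{3.1}$$

This does not restrict the variation of $h$ between cells or its behavior outside them. Put

$$\phi_l=(1+\lambda_l)e^{-\lambda_l}+\frac{v_l}{1+\lambda_l},\qquad \rho=\frac1G\sum_lg_l\phi_l,\qquad H=\sum_lg_l\min(1,\lambda_l). \tag{3.2}$$

The letter $C$ denotes a positive constant that may change from line to line. It depends only on $K$, and from Theorem 3.1 onward also on $\varepsilon$.

Multiplying $h$ by a constant multiplies $\hat r$ and $r$ by that constant. We therefore take $r=1$ in the lemmas and proofs of this section. Let

$$f_1(x)=\frac1{x+\kappa},\qquad f_2(x)=\frac x{(x+\kappa)^2},\qquad f_1(\infty)=f_2(\infty)=0.$$

Write $w_l=f_1(\tau_l)$, so that $g_l=np_lw_l$. For $j=1,2$, define

$$U_j=\sum_{i,l}f_j(T_{i,l})(h_{i,l}-\hat p_l),\qquad U_j^*=\sum_{i,l}f_j(\tau_l)(h_{i,l}-\hat p_l).$$

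Also let

$$B=\sum_{i,l}f_1(T_{i,l})h_{i,l},\qquad S=B-U_2.$$

Note that $\Psi(1)=U_1$. The first lemma is a deterministic bound of the kind customary for monotone estimating equations (Huber (1964)).

**LEMMA 3.1.** *If $S>|U_1|$, then $|\hat r-1|\le|U_1|/(S-|U_1|)$.*

PROOF. Differentiation gives

$$S(t):=-t\Psi'(t)=\sum_{i,l}\frac{t(\kappa h_{i,l}+\hat p_lT_{i,l})}{(T_{i,l}+\kappa t)^2}.$$

Since $\kappa f_1^2=f_1-f_2$, we have $S(1)=S$. Comparing term by term,

$$S\min(t,1/t)\le S(t)\le S\max(t,1/t). \tag{3.3}$$

Integration yields $\Psi(t)\le U_1-S(1-1/t)$ for $t\ge1$, and $\Psi(t)\ge U_1+S(1-t)$ for $t\le1$. With $x=|U_1|/S<1$, it follows that $1-x\le\hat r\le1/(1-x)$. □

In the next three lemmas, (3.1) holds and $n\ge3$. Let $f$ be $f_1$ or $f_2$, and put $F_l=f(T_{1,l})$. Let $F_l'$ be the same quantity computed from $\theta_{2,3},\ldots,\theta_{2,n}$ only.

**LEMMA 3.2.** *For every $l$,*

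$$E(F_l-f(\tau_l))^2+nE(F_l-F_l')^2\le Cw_l^2\phi_l, \tag{3.4}$$

$$EF_l^2+nE(F_l-F_l')^2\le Cw_l^2\min(1,\lambda_l). \tag{3.5}$$

*For $f=f_1$, we also have $EF_l\ge w_l\min(1,\lambda_l)/C$.*

PROOF. We drop the subscript $l$. Let $\xi_1,\xi_2,\ldots$ be i.i.d. with the law of $h$ under $\pi_2(\cdot\mid A)$. Put $\mu=E\xi_1$, $a=\inf_Ah$ and $T(j)=\sum_{u\le j}\xi_u^2/\sum_{u\le j}\xi_u$.

All of $\xi_u$, $\mu$, $T(j)$ and $\tau=\mu(1+v)$ lie in $[a,Ka]$. In particular $1+v\le K$. On this interval,

$$w/K\le f_1\le Kw,\qquad0\le f_2\le f_1,\qquad|f'|\le f_1^2\le K^2w/\tau. \tag{3.6}$$

We have $E\xi_1(\xi_1-\tau)=0$ and $E(\xi_1-\tau)^2=\mu\tau v\le\tau^2v$. Moreover,

$$T(j)-\tau=\frac{\sum_{u\le j}\xi_u(\xi_u-\tau)}{\sum_{u\le j}\xi_u},\qquad T(j+1)-T(j)=\frac{\xi_{j+1}\{\xi_{j+1}-T(j)\}}{\sum_{u\le j+1}\xi_u}.$$

The two denominators are at least $ja$ and $(j+1)a$. Hence, for $j\ge1$,

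$$E\{T(j)-\tau\}^2\le\frac{C\tau^2v}j,\qquad E\{T(j+1)-T(j)\}^2\le\frac{C\tau^2v}{(j+1)^2}, \tag{3.7}$$

$$|T(j+1)-T(j)|\le\frac{C\tau}{j+1}. \tag{3.8}$$

Let $N$ be binomial with success probability $\omega$ and $n'\in\{n-1,n-2\}$ trials. Then $P(N=0)\le e^{2-\lambda}$, and $P(N\ge1)$ lies between $\min(1,\lambda)/C$ and $\min(1,\lambda)$. The elementary bounds $E(N+1)^{-1}\le(n'\omega)^{-1}$ and $E\{(N+1)(N+2)\}^{-1}\le(n'\omega)^{-2}$ give

$$E(N+1)^{-u}\le C(1+\lambda)^{-u},\qquad u=1,2.$$

Condition on the number of draws in $A$ among $\theta_{2,2},\ldots,\theta_{2,n}$. By (3.6) and (3.7),

$$E(F-f(\tau))^2\le Cw^2\{e^{-\lambda}+v/(1+\lambda)\}.$$

The difference $F-F'$ vanishes unless $\theta_{2,2}\in A$. Conditioning on that event and on the count among the last $n-2$ draws gives

$$nE(F-F')^2\le Cw^2\lambda\{e^{-\lambda}+v/(1+\lambda)^2\}.$$

This proves (3.4), and the last expression is also at most $Cw^2\min(1,\lambda)$. The remaining claims follow from (3.6) and the bounds on $P(N\ge1)$. □

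The next lemma controls the dependence between the leave-one-out terms by deleting two draws. This device is familiar from the analysis of deleted estimates (Rogers and Wagner (1978)).

**LEMMA 3.3.** *For $j=1,2$, $E(U_j-U_j^*)^2\le CG\rho$ and $EU_j^2\le CH$.*

PROOF. For constants $\gamma_l$, put $\delta_{i,l}=f(T_{i,l})-\gamma_l$, and write

$$U:=\sum_{i,l}\delta_{i,l}(h_{i,l}-\hat p_l)=\sum_iD_i-W,$$

where

$$D_i=\sum_l\delta_{i,l}(h_{i,l}-p_l),\qquad W=\sum_l(\hat p_l-p_l)\sum_i\delta_{i,l}.$$

Given the sample from $\pi_2$, $W$ has mean zero and variance at most $m^{-1}\sum_lp_l(\sum_i\delta_{i,l})^2$. Thus $W$ is orthogonal to $\sum_iD_i$, and

$$EW^2\le n\kappa\sum_lp_lE(F_l-\gamma_l)^2.$$

Given all draws except $\theta_{2,i}$, the variable $D_i$ has mean zero. Since the cells are disjoint and $b_l=p_l\tau_l$,

$$ED_1^2\le\sum_lp_l\tau_lE(F_l-\gamma_l)^2.$$

Let $D_1'$ and $D_2'$ be $D_1$ and $D_2$ with their weights computed from $\theta_{2,3},\ldots,\theta_{2,n}$ only. Integrating first over $\theta_{2,1}$ or $\theta_{2,2}$, we find $ED_1'D_2=ED_1D_2'=ED_1'D_2'=0$. Therefore

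$$ED_1D_2=E(D_1-D_1')(D_2-D_2')\le E(D_1-D_1')^2\le\sum_lp_l\tau_lE(F_l-F_l')^2.$$

Because $np_l(\tau_l+\kappa)=g_l/w_l^2$, these bounds combine to give

$$EU^2\le\sum_l\frac{g_l}{w_l^2}\big\{E(F_l-\gamma_l)^2+nE(F_l-F_l')^2\big\}.$$

Now take $\gamma_l=f(\tau_l)$ and use (3.4), and then take $\gamma_l=0$ and use (3.5). □

We shall use two standard inequalities.

- The Efron–Stein inequality (Boucheron *et al.* (2013), Theorem 3.1). If $B$ is a function of independent variables and $B^{(i)}$ does not depend on the $i$-th of them, then $\operatorname{Var}B\le\sum_iE(B-B^{(i)})^2$.
- Freedman's (1975) inequality. If a centered martingale has increments bounded by $M$ and conditional variances summing to at most $\Sigma$, then its absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2\Sigma+2Mx)\}$.

**LEMMA 3.4.** *We have*

$$EB\ge H/C,\qquad|EB-G|\le CG\sqrt\rho,\qquad\operatorname{Var}B\le CH,\qquad E(U_1^*)^2=G^2V.$$

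*For $0<\delta<1$, each of $|B-EB|$, $|U_1^*|$ and $|U_2^*|$ exceeds $\delta G$ with probability at most $2e^{-\delta^2G/C}$.*

PROOF. With $f=f_1$ we have $EB=n\sum_lp_lEF_l$. Lemma 3.2 gives $EB\ge H/C$ and

$$|EB-G|\le C\sum_lg_l\sqrt{\phi_l}\le CG\sqrt\rho.$$

Let $B^{(i)}$ be $B$ computed from the sample without $\theta_{2,i}$. Suppose that $\theta_{2,i}\in A_l$ and that $N$ other draws lie in $A_l$. There are three cases.

- If $N=0$, the deletion changes nothing.
- If $N=1$, it removes two terms, each at most $K^2\tau_lw_l$.
- If $N\ge2$, it removes one such term and changes each of $N$ others by at most $C\tau_lw_l/N$, by (3.6) and (3.8).

Put $\eta=\sum_l\tau_lw_l1_{A_l}\le1$. In all cases,

$$|B-B^{(i)}|\le C\eta(\theta_{2,i})\,1\{\text{another draw lies in the cell of }\theta_{2,i}\}.$$

Since $\lambda_l\tau_lw_l=g_l(1+v_l)\le Kg_l$, the Efron–Stein inequality gives $\operatorname{Var}B\le CH$.

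Let $\mathcal F_i$ be generated by the first $i$ draws from $\pi_2$. The $i$-th increment of the Doob martingale of $B$ is

$$E(B-B^{(i)}\mid\mathcal F_i)-E(B-B^{(i)}\mid\mathcal F_{i-1}).$$

It is bounded by $C$, and its conditional variance is at most $CE_2\eta^2\le CG/n$. Freedman's inequality gives the tail bound for $B$.

Finally,

$$U_j^*=\sum_{i=1}^n\sum_lf_j(\tau_l)(h_{i,l}-p_l)-\kappa\sum_{u=1}^m\sum_lf_j(\tau_l)\big(1\{\theta_{1,u}\in A_l\}-p_l\big),$$

where the second sum is absent if $m=\infty$. The summands indexed by $i$ and $u$ are independent, centered and bounded by $K$. Their variances sum to at most $n\sum_lp_lw_l^2(\tau_l+\kappa)=G$, so Freedman's inequality applies again. For $j=1$ the sum of the variances is exactly $G-G^2/n-G^2/m=G^2V$. □

We can now prove the main result.

**THEOREM 3.1.** *Assume (3.1). Let $n\ge3$, $1\le m\le\infty$ and $0<\varepsilon<1$. There is a constant $C$, depending only on $K$ and $\varepsilon$, such that*

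$$EL(\hat r)\le(1+\varepsilon)V+C\Big(\frac\rho H+e^{-G/C}\Big) \tag{3.9}$$

*and*

$$EL(\hat r)\le(1+\varepsilon)V+C\,\frac k{G^2}. \tag{3.10}$$

PROOF. We begin with a crude bound. By Lemmas 3.3 and 3.4 and Chebyshev's inequality, $|B-EB|$, $|U_1|$ and $|U_2|$ are all at most $EB/6$, except on an event of probability at most $C/H$. Off that event, $S-|U_1|\ge EB/2$. Lemma 3.1 then gives

$$EL(\hat r)\le\frac{4EU_1^2}{(EB)^2}+\frac CH\le\frac CH. \tag{3.11}$$

Choose $\delta\in(0,1/6)$ with $(1+\delta)(1-6\delta)^{-2}\le1+\varepsilon$. By Lemma 3.4, there is $\rho_0=\rho_0(K,\varepsilon)>0$ such that $\rho\le\rho_0$ implies $|EB-G|\le\delta G$. If $\rho>\rho_0$, then (3.9) follows from (3.11).

Suppose that $\rho\le\rho_0$. Let $\mathcal E$ be the event that $|B-EB|$, $|U_j^*|$ and $|U_j-U_j^*|$, $j=1,2$, are all at most $\delta G$. Lemmas 3.3 and 3.4 give

$$P(\mathcal E^c)\le C(\rho/G+e^{-G/C}),\qquad EU_1^2\le(1+\delta)G^2V+CG\rho.$$

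On $\mathcal E$ we have $S-|U_1|\ge(1-6\delta)G$. By Lemma 3.1,

$$EL(\hat r)\le\frac{EU_1^2}{(1-6\delta)^2G^2}+P(\mathcal E^c)\le(1+\varepsilon)V+C(\rho/G+e^{-G/C}).$$

Since $H\le G$, this proves (3.9).

For (3.10), note that $g_l\le\lambda_l$ and $\lambda_l\phi_l\le C$. Hence $\rho\le Ck/G$, and the Cauchy–Schwarz inequality gives

$$H\ge\sum_l\frac{g_l^2}{1+g_l}\ge\frac{G^2}{k+G}.$$

If $k\ge G$, then $1/H\le2k/G^2$ and (3.11) applies. If $k<G$, then $H\ge G/2$, and the remainder in (3.9) is at most a constant times $k/G^2$. □

For a fixed partition, condition (3.1) can be dropped if convergence in distribution suffices. The new estimator thus retains the asymptotic variance in (1.2) under the original moment condition.

**PROPOSITION 3.1.** *Fix the densities and the cells, with $b_l<\infty$ for all $l$. If $n\to\infty$ and $n/m\to\kappa_0\in[0,\infty)$, then $\sqrt n(\hat r/r-1)$ converges in distribution to $N(0,\lim nV)$.*

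PROOF. Let $T_l=\hat b_l/\bar h_l$. Almost surely, $T_l\to\tau_l$ and $\max_ih_{i,l}=o(\sqrt n)$. Also,

$$T_l-T_{i,l}=\frac{h_{i,l}(h_{i,l}-T_l)}{\sum_{j\ne i}h_{j,l}}=O\{h_{i,l}(1+h_{i,l})/n\}$$

uniformly in $i$. Replacing $T_{i,l}$ by $T_l$ therefore changes $U_1$ by

$$O\Big\{n^{-1}\sum_{i,l}h_{i,l}(1+h_{i,l})^2\Big\}=o(\sqrt n).$$

Replacing $T_l$ by $\tau_l$ changes it by a further $o_P(\sqrt n)$, since $\sum_i(h_{i,l}-\hat p_l)=O_P(\sqrt n)$. Hence $U_1=U_1^*+o_P(\sqrt n)$.

The law of large numbers gives $S/G\to1$ in probability, and $G/n$ has a positive limit. Lemma 3.1 and (3.3) do not use (3.1), and they yield $\hat r-1=(1+o_P(1))U_1/G$. The central limit theorem for $U_1^*$ completes the proof. □

## 4. The admissible number of cells

The remainder in (3.9) contains the probability that a cell receives no draw. We first show that unvisited cells impose a cost on every estimator, in a neighborhood of every problem.

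Fix $q_1$, $q_2$, the cells and $0<\beta\le1$. For $z\in\{1,1+\beta\}^k$, let $q_2^z$ be obtained by multiplying $q_2$ by $z_l$ on $A_l$. This leaves $\pi_1$, $K$ and all $v_l$ unchanged, and changes each $\omega_l$ by a factor of at most $1+\beta$. The ratio to be estimated becomes $r/Z(z)$, where $Z(z)=1+\sum_l(z_l-1)\omega_l$.

**THEOREM 4.1.** *Let $\tilde r$ be any function of the two samples and of the values $q_2^z(\theta_{2,i})$, $i\le n$. It may depend on $q_1$, $q_2$, $\beta$ and the cells. Then, for every $m$,*

$$\max_zE_zL(\tilde r)\ge\frac{\beta^2}{16}\sum_{l=1}^k\omega_l^2\{1-(1+\beta)\omega_l\}_+^n. \tag{4.1}$$

PROOF. Give $z$ the prior with probabilities proportional to $Z(z)^n$. The data reveal $z_l$ for each cell visited by the sample from $\pi_2$. The likelihood depends on the other coordinates only through the factor $Z(z)^{-n}$, which the prior cancels. Those coordinates are therefore independent and uniform under the posterior. The posterior variance of $Z$ is $\beta^2/4$ times the sum of $\omega_l^2$ over the unvisited cells.

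Projecting $\tilde r$ onto $[r/(1+\beta),r]$ does not increase the loss. After projection, write $\tilde r=r/\tilde Z$ with $1\le\tilde Z\le2$. Then

$$L(\tilde r)=(Z/\tilde Z-1)^2\ge(Z-\tilde Z)^2/4.$$

Under every $z$, the cell $A_l$ is unvisited with probability at least $\{1-(1+\beta)\omega_l\}_+^n$. The Bayes risk is thus at least the right side of (4.1). □

We now take $m=\infty$, so that $\sigma^2=nV$ does not depend on $n$. An estimator is any function of the data used by $\hat r_{\rm CS}$, namely the $p_l$ together with the cell label and the value of $h$ for each draw from $\pi_2$.

Fix $K\ge3$ and $0\le s\le1/4$. Consider all densities and partitions that satisfy (3.1), $\sum_l\omega_l=1$ and $\sigma^2\le s$. Let $R_k$ be the minimax value of $EL$ over those problems having at most $k$ cells. Let $R^\lambda$ be the minimax value over those having $\min_l\lambda_l\ge\lambda$.

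**THEOREM 4.2.** *Let $0<\varepsilon<1$.*

(i) *For $n\ge3$ and $k\ge2$,*

$$\max\Big\{\frac{s}{n(1+Cn^{-1/4})},\ \frac1C\min\Big(1,\frac k{n^2}\Big)\Big\}\le R_k\le(1+\varepsilon)\frac sn+C\frac k{n^2}.$$

(ii) *For $n\ge36$ and $1\le\lambda\le\sqrt n$,*

$$\max\Big\{\frac s{1+Cn^{-1/4}},\ \frac{e^{-\lambda}}{C\lambda}\Big\}\le nR^\lambda\le(1+\varepsilon)s+C\Big(\frac s\lambda+\lambda e^{-\lambda}\Big).$$

*Both upper bounds are attained by $\hat r$, which uses none of $K$, $s$, $\lambda$ and $\varepsilon$.*

PROOF. *Upper bounds.* We have $G=n/(1+\sigma^2)\ge4n/5$, so (3.10) gives the upper bound in (i). In (ii), $H=G$ and

$$\sum_lg_lv_l=\sum_l(\lambda_l-g_l)=n-G=G\sigma^2.$$

Hence $\rho\le(1+\lambda)e^{-\lambda}+s/(1+\lambda)$. Since $\lambda\le\sqrt n$, the exponential term of (3.9), multiplied by $n$, is at most a constant times $e^{-\lambda}$. This gives the upper bound in (ii).

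*The lower bounds involving $s$.* Let $s>0$ and take a single cell. Let $h=1\pm\sqrt s$ with $\pi_2$-probabilities $1/2\pm t$, where $0\le t\le t_0=n^{-1/4}/4$. Then $r=1+2t\sqrt s$ and $\sigma^2\le s$, so these problems belong to both classes. The data form a Bernoulli sample.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. For the squared cosine prior on $[0,t_0]$, the Bayes risk for $t$ is therefore at least

$$\Big(\frac n{1/4-t_0^2}+\frac{4\pi^2}{t_0^2}\Big)^{-1}\ge\frac1{4n(1+Cn^{-1/2})}.$$

An estimator projected onto the range of $r$ can be written as $1+2\tilde t\sqrt s$. Its loss is at least $4s(\tilde t-t)^2/(1+t_0)^2$, which gives both bounds.

*The second lower bound in* (ii). Apply Theorem 4.1 with $h\equiv1$, $\beta=1/\lambda$ and $k=\lfloor n/(\lambda+1)\rfloor$ cells of equal probability. Every perturbed problem has $\sigma^2=0$ and $\lambda_l\ge n/\{k(1+\beta)\}\ge\lambda$.

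Put $x=(1+\beta)/k$. The conditions on $n$ and $\lambda$ imply $k\ge5$ and $n/k\le\lambda+3$. Hence $x\le1/2$, $nx\le\lambda+7$ and $nx^2\le5$, so that

$$(1-x)^n\ge e^{-nx-nx^2}\ge e^{-\lambda-12}.$$

Since $k\le n/\lambda$, the right side of (4.1) is at least $e^{-\lambda}/(C\lambda n)$.

*The second lower bound in* (i). First let $k\le8n$. Take $h\equiv1$, with $\min(k,n)-1$ cells of probability $1/(4n)$ and one further cell. Theorem 4.1 with $\beta=1$ gives $R_k\ge k/(Cn^2)$.

For $k>8n$, we compare two support sizes, as in Beretta and Tětek (2022). Take $k$ cells of unit volume with $q_1=1$ on them. Let $q_2=1$ on the cells in a set $J$, and $q_2=\zeta>0$ on the others. These problems have $\sigma^2=0$. As $\zeta\to0$, the ratio tends to $k/|J|$, and the data converge in total variation to $n$ uniform labels from $J$ with $h=1$. Since the loss is bounded and uniformly continuous in $r$ on $[1,2]$, it suffices to treat this limit.

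Compare the full set $J$ with a uniformly chosen set of size $k-j$, where

$$j=\lfloor\min\{k/2,\ k^{3/2}/(4n)\}\rfloor\ge1.$$

After $D$ distinct labels have appeared, the next draw is a repeat with probability $D/k$ in the first case and $D/(k-j)$ in the second. Given whether it is a repeat, its law is the same in both cases. Bounding each conditional Kullback–Leibler divergence by the chi-square divergence, we find that the total divergence is at most

$$n\max_{D\le n}\frac{(D/k)\{j/(k-j)\}^2}{1-D/k}\le\frac{32n^2j^2}{7k^3}\le\frac27.$$

By Pinsker's inequality, the total variation distance is less than $1/2$. The two ratios are $1$ and $k/(k-j)\in[1+j/k,2]$, so the two losses of any estimate sum to at least $(j/4k)^2$. Thus $R_k\ge(j/4k)^2/4\ge\min(1,k/n^2)/C$. □

*Remark 4.1.* Let $n\to\infty$, and let $k$ and $s>0$ vary with $n$.

- If $k=o(ns)$, then $R_k\sim s/n$, and $\hat r$ is asymptotically minimax with the exact constant.
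- If $k/(ns)\to\infty$, then $nR_k/s\to\infty$, so no estimator attains the optimal-weight variance uniformly.

In contrast, the maximum risk of $\hat r_{\rm CS}$ is of larger order than $s/n$ as soon as $k\to\infty$ and $k^2/(ns)\to\infty$. This follows from Proposition 2.2, applied with fewer cells if necessary.

*Remark 4.2.* Balanced partitions may be much finer. Let $n\to\infty$, $s\to0$ and $1\le\lambda\le\sqrt n$, and fix $\delta\in(0,1)$.

- If $\lambda\ge(1+\delta)\log(1/s)$, then $nR^\lambda/s\to1$.
- If $\lambda\le(1-\delta)\log(1/s)$, then $nR^\lambda/s\to\infty$.

In this range, the critical number of cells of equal $\pi_2$-probability is therefore $n/\log(1/s)$.

## 5. Examples

**Example 1: Continuous densities.** Let $q_1$ and $q_2$ be positive and continuous on $R^d$, and let $n/m\to\kappa_0<\infty$. For each $j$, divide $[-j,j]^d$ into finitely many cubes on which (3.1) holds with $K=1+1/j$. Let $j=j(n)\to\infty$ so slowly that $k=o(n)$. Since $\tau_l\le Kh$ on $A_l$,

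$$\frac rK\,E_1\Big[\frac{1\{\theta\in[-j,j]^d\}}{h+\kappa r}\Big]\le\frac Gn\le\frac{G_{\rm BS}}n.$$

By dominated convergence, the two outer expressions have the same positive limit. Thus (3.10) gives

$$\limsup_{n\to\infty}nEL(\hat r)\le\lim_{n\to\infty}nV_{\rm BS}.$$

The estimator is therefore as accurate, to first order, as optimal bridge sampling on the same draws. It evaluates $h$ at $n$ points instead of $m+n$, and no tail condition on $h$ is needed. When $n=o(m)$, the right side is zero. The limit in (1.2), on the other hand, is positive unless $h$ is $\pi_2$-almost surely constant on every cell.

**Example 2: A Hölder density.** Let $q_1=1$ on $[0,1]^d$ and $m=\infty$. Let $q_2$ be supported on the same cube, with

$$|\log q_2(x)-\log q_2(y)|\le M\|x-y\|^\alpha,\qquad0<\alpha\le1.$$

Divide the cube into $k=J^d$ congruent cubes, and put $K=\max\{3,\exp(Md^{\alpha/2})\}$. Then (3.1) holds, $\omega_l\ge1/(Kk)$, and $\sigma^2\le\max_lv_l=O(k^{-2\alpha/d})$.

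Take the largest $J$ with $k\le n/(3K\log n)$. Theorem 4.2(ii) with $\lambda=3\log n$ gives

$$EL(\hat r)=O\Big\{\frac1n\Big(\frac{\log n}n\Big)^{2\alpha/d}\Big\}.$$

Up to the logarithm, this is the rate that Leluc *et al.* (2023) obtained for ordinary integrals. With $s$ of order $k^{-2\alpha/d}$, the restriction $k^2=O(ns)$ of Remark 4.1 would keep $s/n$ at order $n^{-1-\alpha/(d+\alpha)}$ or above.

## 6. Discussion

In this article, we replaced the limit (1.2) by a risk bound that holds for all sample sizes and any number of cells. For known cell probabilities, we also determined how fine the partition can be before the optimal-weight variance becomes unattainable. The cost of estimating the weights is of order at most $k/G^2$, and it is much smaller when every cell is likely to be visited.

Several restrictions remain. The finite-sample bounds require (3.1) and concern a truncated loss. Without (3.1), we proved only the distributional statement of Proposition 3.1. The lower bounds match the upper bounds for $m=\infty$, and we do not claim that the remainder is sharp for finite $m$. The constants have not been optimized, and no numerical study is reported. Finally, the proofs use independent draws and cells chosen without reference to those draws, so Markov chain samples and data-dependent partitions would need further arguments.
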